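# The price of a separable potential: Sharp lower bounds for the unprojected Reflectron with a rectified link

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reflectron of Boffi and Slotine (2020) learns a generalized linear model by a mirror flow whose potential can be chosen to favor sparse weights. We determine how well this works in the worst case when the link is a clipped ReLU and the potential is separable, $\psi(w)=\sum_k\phi(w_k)$. We study the continuous-time, unprojected flow in large dimension $p$, with bounded features and a teacher of bounded $\ell_1$ norm.

On noiseless data, the best separable potential needs $\Theta(\log^3p)$ examples before the limit of the flow has small constant risk. The non-separable potential $\frac12\|w\|_q^2$, with $q$ near $1$, needs $O(\log p)$. With $m\gtrsim\log(1/\delta)$ noisy examples, failure probability $\delta\le1/p$ and optimal stopping, the best separable potential has risk $\Theta(\min\{1,\log p\sqrt{\log(1/\delta)/m}\})$. The squared norm avoids the factor $\log p$.

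Moving the standard separable potentials closer to the $\ell_1$ norm makes them worse. In particular, gradient flow on a diagonal network with a ReLU output and sufficiently small initialization can need $\Omega(p)$ noiseless examples to learn a 2-sparse teacher, whatever the stopping time.

## 1 Introduction

A generalized linear model (GLM) posits that $\mathbb E[y|x]=u(\langle x,\theta\rangle)$ for a known nondecreasing link $u$ and an unknown teacher $\theta\in\mathbb R^p$. The GLM-tron of Kakade et al. (2011) learns such models efficiently. Boffi and Slotine (2020) turned it into a family of mirror flows, the Reflectron, indexed by a potential $\psi$.

They give two reasons to choose $\psi$ close to the $\ell_1$ norm. First, the risk bound becomes logarithmic in $p$ (their Theorem E.1). Second, if $u$ is invertible, the flow selects the interpolator that minimizes $\psi$ (their Theorem 3.2). Separable potentials such as $\frac1q\|w\|_q^q$, suggested in their Appendix E, are convenient because their Hessians are diagonal. Since $\frac1q\|w\|_q^q$ and $\frac12\|w\|_q^2$ have the same minimizers on every set, one might expect them to be statistically interchangeable.

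We show that for a rectified link they are not, and that no other separable potential closes the gap. The table gives worst-case results for the clipped ReLU and large $p$. Here $1<q\le1+1/\log p$, $\beta\le1/p$ and $\eta=\sqrt{\log(1/\delta)/m}$.

| Potential | Noiseless examples for the limit to reach small constant risk | Noisy risk at the best stopping time |
|---|---|---|
| $\frac12\lVert w\rVert_q^2$ | $O(\log p)$ | $O(\eta)$ |
| best separable | $\Theta(\log^3p)$ | $\Theta(\eta\log p)$ |
| $\frac1q\lVert w\rVert_q^q$ | $\Theta((q-1)^{-2}\log p)$ | $\Theta(\eta/(q-1))$ |
| hyperbolic entropy, scale $\beta$ | $\Theta(\log^2(1/\beta)\log p)$ | $\Theta(\eta\log(1/\beta))$ |

The middle column is for success probability $3/4$. Its last two entries assume that $1/(q-1)$ and $\log(1/\beta)$ are at most $p^{1/8}$. The last column assumes $\delta\le1/p$ and $m\gtrsim\log(1/\delta)$, and its entries are capped at a constant.

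The upper bounds follow from known arguments, and our contribution is the lower bounds. We also prove a lower bound that holds at all times on noiseless data, and we transfer it to diagonal networks.

### 1.1 Related work and significance

For linear regression, mirror descent converges to the interpolator closest to its initialization in Bregman divergence (Gunasekar et al., 2018; Azizan and Hassibi, 2019). Vardi and Shamir (2021) showed that no such description exists for gradient flow on one ReLU. They also showed that the limit has at most twice the minimum Euclidean norm, so norm-based generalization bounds lose only a constant. Lai et al. (2026) analyze the ReLU limit on high-dimensional data. We borrow the mechanism of Vardi and Shamir, in which an example with label zero displaces the weights and then becomes inactive. We show that for separable potentials in $\ell_1$ geometry this mechanism changes the order of the sample complexity.

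The closest upper bounds confine the trajectory to a Bregman ball around the teacher. Boffi, Tu and Slotine (2022) bound the risk of the Reflectron through the Rademacher complexity of that ball. For linear regression with the hyperbolic entropy of Ghai et al. (2020), Vaškevičius et al. (2020) bound its $\ell_1$ radius by $O(\|\theta\|_1\log(1/\beta))$. Wegel et al. (2025) avoid this inflation with potentials whose square root is convex. These results leave open whether the trajectory actually pays for the size of the ball. For a rectified link we show that it does, to the exact order, and that every separable potential pays at least a factor $\log p$ in radius.

Lower bounds against separable regularizers are known in other settings. Zhang et al. (2017) rule out fast sparse rates for local optima of separably penalized least squares, and Johnson et al. (2025) treat anytime regret on $\ell_p$ balls. Our obstruction comes from the dynamics: the interpolator minimizing $\frac1q\|w\|_q^q$ needs only $O(\log p)$ examples.

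## 2 Problem setting and background

A *model* is a distribution with $\|x\|_\infty\le1$, $|y|\le1$ and $\mathbb E[y|x]=u(\langle x,\theta\rangle)$, where $\|\theta\|_1\le2$. It is *realizable* if $y=u(\langle x,\theta\rangle)$. The link is either the ReLU $u(z)=\max\{z,0\}$ or the clipped ReLU $u(z)=\min\{\max\{z,0\},1\}$. For the latter, replacing $u$ and $y$ by $(1+u)/2$ and $(1+y)/2$ gives the $[0,1]$ normalization of Boffi and Slotine and changes only constants.

The excess risk is
$$\varepsilon(w)=\mathbb E\big(u(\langle x,w\rangle)-u(\langle x,\theta\rangle)\big)^2,$$
and $\hat\varepsilon$ is its empirical version. Given $m$ i.i.d. examples, the Reflectron is
$$\frac{d}{dt}\nabla\psi(w)=-\frac1m\sum_{i=1}^m\big(u(\langle x_i,w\rangle)-y_i\big)x_i,\qquad w(0)=0.\tag{1}$$
The *force* of some examples on a coordinate is their contribution to that coordinate of the right side. We write $d_\psi(\bar w\|w)=\psi(\bar w)-\psi(w)-\langle\nabla\psi(w),\bar w-w\rangle$. The letters $c,C$ denote positive absolute constants.

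**Assumption 2.1.** The potential $\psi:\mathbb R^p\to\mathbb R$ is $C^1$ and strongly convex on bounded sets, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Each function $d_\psi(\bar w\|\cdot)$ has bounded sublevel sets.

We assume this throughout. Then $(\nabla\psi)^{-1}$ is locally Lipschitz on an open set, so (1) has a unique maximal solution. Infima over $t$ refer to its interval of existence. We call $\psi$ *separable* if $\psi(w)=\sum_k\phi(w_k)$ for a single even function $\phi$, which may depend on $p$, $m$ and $\delta$.

On realizable data, (1) is the mirror flow of the convex matching loss (Auer et al., 1995),
$$F(w)=\frac1m\sum_i\int_{\langle x_i,\theta\rangle}^{\langle x_i,w\rangle}(u(r)-y_i)\,dr.$$
Each term is nonnegative and vanishes exactly when $w$ fits that example. Let $\mathcal B=\{w:d_\psi(\theta\|w)\le\psi(\theta)\}$, a compact set. The next two statements are standard, and Appendix A proves them.

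**Lemma 2.1** (Convergence on realizable data). *For every interpolator $\bar w$, the function $d_\psi(\bar w\|w(t))$ is nonincreasing. The flow stays in $\mathcal B$, satisfies $F(w(t))\le\psi(\theta)/t$, and converges to an interpolator $w_\infty$.*

**Proposition 2.1** (Statistical guarantees). *Let $u$ be the clipped ReLU, and suppose $\|w\|_1\le W$ on $\mathcal B$, where $W\ge1$. With probability at least $1-\delta$,*
$$\inf_t\varepsilon(w(t))\le CW\sqrt{\log(2p/\delta)/m}.$$
*For a realizable model the same bound holds for $\varepsilon(w_\infty)$. For $p\ge3$, $1<q\le1+1/\log p$ and $\beta\le1/p$, one may take:*

- *$W=4e$ for $\psi=\frac12\|w\|_q^2$;*
- *$W=4e/(q-1)$ for $\psi=\frac1q\|w\|_q^q$;*
- *$W=C\log(1/\beta)$ for the hyperbolic entropy, $\phi'(s)=\operatorname{arcsinh}(s/\beta)$.*

## 3 The separable Reflectron

From now on $\psi$ is separable, $p$ exceeds a sufficiently large absolute constant, and $\tau=\phi'(1/4)$. We call $\phi$ *$K$-flat* if
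$$\phi'(2s)-\phi'(s)\le\tau/K\qquad\text{for all }s\in[p^{-2},K].$$
Flatness measures how closely $\phi$ resembles a multiple of $|s|$. A number $K$ is *admissible* if $K=\log p$, or if $K>\log p$ and $\phi$ is $K$-flat. In particular, **$K=\log p$ is admissible for every separable potential.**

For the hyperbolic entropy with $\beta\le1/p$, the increments are at most $\log2$ and $\tau\ge\log(1/(2\beta))$. Hence $K=\log(1/\beta)$ is admissible. For $\phi(s)=|s|^q/q$ with $1<q\le2$, we have $\tau\ge1/4$, and the increments are at most $2(q-1)$ for $s\le1/(q-1)$. Hence $K=\max\{\log p,\frac1{8(q-1)}\}$ is admissible.

### 3.1 A ladder of one-sided constraints

All of our lower bounds use one construction. Fix $\omega=2^{-12}$ and $c_0=2^{-28}$. Let $R\le c_0K$ be a power of two that exceeds a sufficiently large absolute constant. Put $s_j=2^{-j}R$ for $j\in\mathbb Z$, and define $J$ by $s_J=\omega$.

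For $4\le N\le p/3$, write $w=(a,b,v)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, and put
$$B=\sum_kb_k,\qquad M=\sum_kv_k.$$
The remaining coordinates have zero features and stay at zero. The teacher is the 2-sparse vector with $a=1$, $b=(1,0,\dots,0)$ and $v=0$.

We specify each example by its linear form $\langle x,w\rangle$. The parameters $\mu\in(0,1/4]$ and $\kappa\in(0,\omega]$ are chosen later.

| Type | Linear form | Label | Probability |
|---|---|---|---|
| anchor | $B/2$ | $1/2$ | $\mu/4$ |
| rung $j$, for $0\le j<J$ | $\kappa(B-a-M/s_j)$ | $0$ | $\pi_j=2^{-j/2}\mu/16$ |
| rung $J$ | $\kappa(B-a-M/s_J)$ | $0$ | $\pi_J=\mu/4$ |
| probe | given in each proof | | $\mu/4$ |
| filler | given in each proof | | the rest, at least $3/4$ |

Probes and fillers never involve $a$. A sample is *typical* if the frequency of each type lies between $1/2$ and $3/2$ times its probability. By Chebyshev's inequality and a union bound, this fails with probability at most $C\sqrt R/(m\mu)$. We always arrange $m\mu\ge R$, so the sample is typical with probability at least $9/10$.

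Let $\hat\pi_j$ be the frequency of rung $j$, and let $r_j=u(\kappa(B-a-M/s_j))$. Put $A=\phi'(a)$, and let $\Lambda(t)$ be the time integral of the rungs' force on a coordinate of $v$. Then
$$\dot A=\kappa\sum_j\hat\pi_jr_j,\qquad\dot\Lambda=\kappa\sum_j\hat\pi_jr_j/s_j,\qquad0\le\omega\dot\Lambda\le\dot A\le R\dot\Lambda.\tag{2}$$
In particular $a\ge0$. On a typical sample, $\sum_j\hat\pi_j\le\mu$.

Rung $j$ can be satisfied by raising $a$, as the teacher does, or by raising $M$ to $s_j$. Rung $J$ strongly favors $M$. If doubling $M$ takes only a small change in the dual variables, the next rung is also satisfied by $M$, and so on. The mass $M$ then climbs to order $R$ while $a$ stays small.

To make this precise, let $P$ be an increasing function with $P(0)=0$. It will be the dual value needed to produce a given mass. Define
$$Q(P)=R\sum_{j=-2}^{J+3}2^{-j/2}\big(P(s_j)-P(s_{j+1})\big).$$
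The weights $2^{-j/2}$ sum to at most $7$. We call $P$ *cheap* if $P(\omega)\le2\tau$ and $Q(P)\le2^{-15}\tau$.

**Lemma 3.1** (Climbing the ladder). *Let the sample be typical and $P$ cheap. On a time interval starting at $t_0$, let $\ell$ be a $C^1$ function with $\dot\ell\ge\dot\Lambda$ and $0\le\ell\le P(4R)$. Suppose that $A(t_0)\le\tau/16$, and that throughout the interval*
$$|B-1|\le\tfrac12,\qquad M\ge-\tfrac\omega2,\qquad\ell\le P(s_j/16)\ \Rightarrow\ M\le s_j/8\quad(0\le j\le J).$$
*Then $A\le3\tau/16$, and hence $a\le1/4$, throughout the interval.*

**Proof.** By continuity, it suffices to prove the bound while $A\le\tau$, that is, while $a\le1/4$. Then $r_j\le2\kappa$ for all $j$, so $\dot A\le2\mu\kappa^2$. If $M\le s_j/8$, then $r_j\ge\kappa/8$ and $\dot\ell\ge\kappa^2\pi_j/(16s_j)$. In that case
$$\dot A\le32\mu s_j\pi_j^{-1}\dot\ell.$$
Using rung $J$, we get $\dot A\le128\omega\dot\ell$ while $\ell\le P(s_{J+4})$.

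While $P(s_{j+1})\le\ell\le P(s_j)$, we have $\dot A\le2^{11}R2^{-j/2}\dot\ell$. For $4\le j\le J+3$ this follows from rung $j-4$, and for $-2\le j\le3$ it follows from (2). Since $\ell$ is nondecreasing, integration gives
$$A(t)-A(t_0)\le128\omega P(\omega)+2^{11}Q(P)\le\tau/8.\qquad\square$$

The next lemma explains why no choice of $\phi$ escapes. Replicating a feature changes the scale at which $\phi$ is evaluated, and $\phi'$ cannot have large increments at all of the available scales.

**Lemma 3.2** (Choice of block size). *Let $K$ be admissible and let $N_0$ be an integer with $4\le N_0\le p/3$. If $K=\log p$, assume also that $N_0\le\sqrt p$. Then $P(s)=\phi'(s/N)$ is cheap for some multiple $N\le p/3$ of $N_0$.*

**Proof.** We always have $P(\omega)\le\tau$. If $K>\log p$, take $N=N_0$. Flatness gives $Q(P)\le7R\tau/K\le7c_0\tau$.

Otherwise let $I=\lceil\frac14\log p\rceil$ and consider $N=16RN_02^i$ for $0\le i<I$. All of these are at most $p/3$. For fixed $j\ge-2$, the sum over $i$ of $P(s_j)-P(s_{j+1})$ telescopes to at most $\phi'(1/4)=\tau$. So some $i$ has $Q(P)\le7R\tau/I\le28c_0\tau$. $\square$

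**Lemma 3.3** (Growth from the origin). *Let $\kappa=\omega$, let the sample be typical, and let $P(s)=\phi'(s/N)$ be cheap. Suppose that probes and fillers exert no force on $b$. Suppose also that their total force is the same on every coordinate of $v$, and is nonnegative whenever $M\le R$. Then, up to the first time that $M=R$:*

1. *$b$ and $v$ are multiples of $\mathbf 1$, $M$ is nondecreasing, and $A\le3\tau/16$;*
2. *$0\le B\le1$, and $B$ stays at least $1/2$ once it reaches that value;*
3. *if that force vanishes identically, then $M\le B$ until $B$ reaches $1/2$.*

**Proof.** Coordinates within a block receive equal forces. Put $\ell=\phi'(M/N)$ and $\Gamma=\phi'(B/N)$. Then $\dot\ell\ge\dot\Lambda\ge0$, so $M$ is nonnegative and nondecreasing. With $\hat\pi_{\rm anc}\ge\mu/8$ the frequency of the anchor,
$$\dot\Gamma=\tfrac12\hat\pi_{\rm anc}\big(\tfrac12-u(B/2)\big)-\dot A.$$
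This is nonpositive for $B\ge1$, so $B\le1$. Hence $\dot A\le\mu\omega^2$ and $\dot\Lambda\le\mu\omega$.

When $B\le1/2$, we get $\dot\Gamma\ge\mu/64-\mu\omega^2\ge\mu/128\ge\dot\Lambda$. This proves items 2 and 3. It also shows that the period with $B<1/2$ lasts at most $128\tau/\mu$. During that period $A\le128\omega^2\tau\le\tau/16$, and afterwards Lemma 3.1 applies. $\square$

Finally, for $\kappa=\omega$ we record that
$$a\le\tfrac14\ \text{ and }\ \big(|B-1|\ge\tfrac12\text{ or }M\le\tfrac R8\big)\quad\Longrightarrow\quad\varepsilon(w)\ge c\mu.\tag{3}$$
If $|B-1|\ge1/2$, the anchor has error at least $1/4$. Otherwise rung $0$ has error at least $\omega/8$.

### 3.2 Statistical lower bounds

Our first theorem shows that the radius $W$ in Proposition 2.1 is really paid, even with an oracle for the stopping time.

**Theorem 3.1** (Lower bound for noisy data). *Let $u$ be the ReLU or the clipped ReLU, $\psi$ separable, $p\ge C$, and $K$ admissible. Let $0<\delta\le1/22$ and $m\ge C\log(1/\delta)$. There is a model with a 2-sparse teacher for which, with probability greater than $\delta$,*
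$$\inf_t\varepsilon(w(t))\ge c\min\Big\{1,\ K\sqrt{\log(1/\delta)/m}\Big\}.$$

**Proof.** Let $d=\lfloor\log_{11}(1/(2\delta))\rfloor\ge1$. Let $R$ be the largest power of two not exceeding $\min\{c_0K,\sqrt{m/d}\}$. Take $\mu=\frac R4\sqrt{d/m}$ and $\kappa=\omega$, and take $N$ from Lemma 3.2 with $N_0=4$. A probe has form $M/R$ and label $0$. A filler has form $-M$ and a uniformly random label in $\{\pm1\}$.

Condition on a typical sequence of types. It contains at least $m/4\ge d$ fillers. By Lemma B.1 with $\lambda=\mathbf 1$, with probability at least $11^{-d}\ge2\delta$,
$$\xi:=-\frac1m\sum_{\text{fillers}}y_i\ge\sqrt{\frac d{32m}}.$$
This event and typicality hold together with probability at least $1.8\,\delta$. Assume both.

Whenever $M\le R$, probes and fillers exert on each coordinate of $v$ a common force of at least
$$\xi-\frac{3\mu}{8R}\ge\Big(\frac1{\sqrt{32}}-\frac3{32}\Big)\sqrt{\frac dm}>0.$$
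By Lemma 3.3, $a\le1/4$ until $M$ reaches $R$. If it does reach $R$, this positive force keeps $M\ge R$ from then on.

At every time, therefore, either (3) applies or $M\ge R/8$. In the second case the probe has error at least $1/8$. So $\varepsilon(w(t))\ge c\mu$ at all times. $\square$

For $\delta\le1/p$, Theorem 3.1 matches Proposition 2.1 for both separable potentials listed there. It gives the last column of the table. The hyperbolic entropy with $\beta=1/p$ is therefore optimal among separable potentials, up to a constant.

### 3.3 Implicit regularization

We now remove the noise and study the limit of the flow. The ladder supplies a mass of order $K$. The probes then make the flow spend that mass on memorizing about $K^2\log p$ random examples.

**Theorem 3.2** (Lower bound for the limit). *Let $u$ be the ReLU or the clipped ReLU, $\psi$ separable, $p,m\ge C$, and $K\le p^{1/8}$ admissible. There is a realizable model with a 2-sparse teacher for which, with probability at least $1/2$,*
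$$\varepsilon(w_\infty)\ge c\min\Big\{1,\ \frac{K^2\log p}m\Big\}.$$

**Proof.** Let $R$ be the largest power of two not exceeding $\min\{c_0K,\sqrt m\}$, and put
$$d=\big\lfloor\min\{\tfrac18\log_{11}p,\ m/R^2\}\big\rfloor\ge1,\qquad n=dR^2/8,\qquad\mu=n/m.$$
Then $c\min\{1,K^2\log p/m\}\le\mu\le1/8$.

Let $N_0=\lfloor\sqrt p\rfloor$ and $N=\rho N_0$. The factor $\rho$ will be one of the numbers $32R\cdot2^i$ with $0\le i<I=\lceil\frac14\log p\rceil$. Each of them gives $N\le p^{7/8}\le p/3$.

A filler is $(x,y)=(0,0)$. For a probe, draw $z\in\{\pm1\}^{N_0}$ uniformly and let $\tilde z\in\mathbb R^N$ consist of $\rho$ copies of $z$. The probe has label $1/2$ and form
$$\tfrac12\big(\langle\tilde z,v\rangle+M/R+B\big).$$
The types and the vectors $z$ are drawn without reference to $\rho$ or $\kappa$.

*Step 1: the probes can be memorized.* A typical sample has at most $n$ probes. Pad their vectors with independent ones to form the rows $z_1,\dots,z_n$ of a sign matrix. Its $N_0$ columns are independent and uniform in $\{\pm1\}^n$.

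By Lemma B.1, each halfspace $\{\zeta:\langle\zeta,\lambda\rangle\ge\|\lambda\|_1/R\}$ has probability at least $11^{-d}\ge p^{-1/8}$. Halfspaces have VC dimension $n+1\le p^{1/4}\log p$. By Theorem B.1, with probability at least $9/10$ every one of these halfspaces contains a column.

In that case no hyperplane strictly separates $-\mathbf 1/R$ from the convex hull of the columns. So there is a probability vector $g$ with $\langle z_i,g\rangle=-1/R$ for all $i$. Let $G$ be the event that the sample is typical and such a $g$ exists. Then $\Pr(G)\ge8/10$.

On $G$, the subspace
$$E=\{v:\langle\tilde z_i+\mathbf 1/R,\,v\rangle=0\text{ for every sampled probe }i\}$$
contains the probability vector $\tilde g$ made of $\rho$ copies of $g/\rho$.

*Step 2: the dual cost of mass in $E$.* Work on $G$, and put $\Phi(v)=\sum_k\phi(v_k)$. For $s\in\mathbb R$, let $v^s$ minimize $\Phi$ over $\{v\in E:M=s\}$, and put $V(s)=\Phi(v^s)$. Within that affine set, $v^s$ is characterized by
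$$\nabla\Phi(v^s)\in P(s)\mathbf 1+E^\perp\tag{4}$$
for a number $P(s)$, which must equal $\langle\nabla\Phi(v^s),\tilde g\rangle$.

Convexity of $\Phi$ shows that $P(s)$ is a subgradient of $V$ at $s$. Strict monotonicity of $\nabla\Phi$ shows that $P$ is strictly increasing, and $P(0)=0$. Since $\phi(r)\le r\phi'(r)$ and $\rho\ge32R$,
$$V(s)\le\Phi(s\tilde g)\le s\tau\quad(0\le s\le8R),\qquad P(s)\le\frac{V(2s)}s\le2\tau\quad(0<s\le4R).\tag{5}$$

We claim that each increment $P(s_j)-P(s_{j+1})$ in $Q(P)$, averaged over the $I$ values of $\rho$, is at most $64\tau/K$.

Suppose first that $K<8\log p$, and write $P_\rho$ to show the dependence on $\rho$. Taking $\rho$ copies of the unreplicated minimizer of mass $s/\rho$ gives a solution of (4). So $P_\rho(s)=P_1(s/\rho)$. The increments therefore telescope over $\rho$, and by (5) their sum is at most $2\tau$. Their average is at most $2\tau/I\le64\tau/K$.

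Suppose next that $K\ge8\log p$, so that $\phi$ is $K$-flat. At most $2\log_2p\le K/2$ doublings lead from $p^{-2}$ past $1/4$. Hence $\phi'(p^{-2})\ge\tau/2$ and $\phi(r)\ge\frac\tau2(|r|-p^{-2})$. For $s\in[\omega/16,4R]$, (5) now gives
$$\|v^s\|_1\le2s+1/p\le3s\le K.$$
For $0\le r\le K$, flatness also gives
$$\phi(2r)-2\phi(r)=2\int_0^r\big(\phi'(2x)-\phi'(x)\big)dx\le2r\tau/K+2\tau p^{-2}.$$
Summing over the coordinates of $v^s$,
$$V(2s)-2V(s)\le\Phi(2v^s)-2\Phi(v^s)\le6s\tau/K+2\tau/p\le8s\tau/K.$$
For $s\in[\omega/16,2R]$, we apply this at $s$ and $2s$ to obtain
$$P(2s)-P(s)\le\frac{V(4s)-V(2s)}{2s}-\frac{V(s)}s\le\frac{12\tau}K.$$
This proves the claim.

On $G$, the average of $Q(P)$ over $\rho$ is thus at most $448c_0\tau$. So some deterministic $\rho$ has $\mathbb E[Q(P)1_G]\le448c_0\tau$. Fix this $\rho$. By Markov's inequality and (5), with probability at least $7/10$ the event $G$ holds and $P$ is cheap. Fix such an outcome.

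*Step 3: slow rungs keep the flow near $E$.* Probes act on $v$ along $E^\perp$, so
$$\nabla\Phi(v(t))\in\Lambda(t)\mathbf 1+E^\perp.\tag{6}$$
We claim the following for all sufficiently small $\kappa$. At every $t\ge1/\kappa$ we have $|B-1|\le1/2$, and for each $s\in\{0,4R,s_0/16,\dots,s_J/16\}$,
$$\Lambda\le P(s)\Rightarrow M\le s+\tfrac\omega{16},\qquad\Lambda\ge P(s)\Rightarrow M\ge s-\tfrac\omega{16}.\tag{7}$$

Otherwise one of these finitely many statements fails along a sequence $\kappa\to0$, at times $t_\kappa\ge1/\kappa$. All trajectories lie in $\mathcal B$, which does not depend on $\kappa$. Pass to a subsequence along which $w(t_\kappa)$ converges. Then $\Lambda(t_\kappa)=\langle\nabla\Phi(v(t_\kappa)),\tilde g\rangle$ converges too.

By Lemma 2.1, $F(w(t_\kappa))\le\kappa\psi(\theta)$. The anchor and probe terms of $F$ do not depend on $\kappa$, so the limit point fits those examples. Thus it has $B=1$ and $v\in E$. By (4) and (6), it also has $\Lambda=P(M)$. Since $P$ is strictly increasing, this contradicts the assumed failure.

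*Step 4: conclusion.* On $\mathcal B$, both $\dot A$ and $\dot\Lambda$ are $O(\kappa^2)$ as $\kappa\to0$. So for small $\kappa$ we have $A(1/\kappa)\le\tau/16$ and $\Lambda(1/\kappa)\le P(4R)$. There are finitely many outcomes, so one $\kappa$ serves for all of those selected in Step 2.

After time $1/\kappa$, whenever $\Lambda\ge P(4R)$, (7) gives $M\ge2R$, and all $r_j$ vanish. Hence $\Lambda\le P(4R)$ forever. By (7), Lemma 3.1 applies with $\ell=\Lambda$ and $t_0=1/\kappa$, and gives $a\le1/4$ forever.

The limit $w_\infty$ fits the anchor and rung $0$, so it has $B=1$ and $M\ge3R/4$. For a fresh probe, $\langle\tilde z,v\rangle\ge0$ with probability at least $1/2$. The prediction is then at least $7/8$, while the label is $1/2$. Thus $\varepsilon(w_\infty)\ge c\mu$. $\square$

Together with Proposition 2.1, this gives the middle column of the table. It also measures the cost of dropping invertibility from Theorem 3.2 of Boffi and Slotine. For $1<q\le1+1/\log p$, the interpolator minimizing $\frac1q\|w\|_q^q$ has $\ell_1$ norm at most $2e$. By Theorem B.2, it learns the clipped ReLU from $O(\log p)$ examples. The limit of the flow with the same potential needs $\Omega(\log^3p)$.

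## 4 Early stopping on realizable data

The proof of Theorem 3.2 uses rungs with very small features, and it says nothing about early stopping. At the cost of one logarithm, we can take $\kappa$ to be an absolute constant and cover all times.

**Theorem 4.1** (Lower bound at all times). *Let $u$ be the ReLU or the clipped ReLU, $\psi$ separable, $p,m\ge C$, and $K$ admissible. There is a realizable model with a 2-sparse teacher for which, with probability at least $1/2$,*
$$\inf_t\varepsilon(w(t))\ge c\min\{1,\ K^2/m,\ p/m\}.$$

**Proof.** Let $R$ be the largest power of two not exceeding $\min\{c_0K,c_0\sqrt p,\sqrt m\}$. Put
$$\mu=R^2/(8m),\qquad\kappa=\omega,\qquad n=R^2/16,\qquad n_0=10^6n.$$
Take $N$ and $P$ from Lemma 3.2 with $N_0=2n_0$. For $z\in\mathbb R^{n_0}$, let $\tilde z$ now consist of $N/N_0$ copies of $(z,-z)$.

A filler is $(0,0)$. A probe has a uniform $z\in\{\pm1\}^{n_0}$, label $0$, and form
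$$\tfrac12\big(\langle\tilde z,v\rangle+M/R-B/32\big).$$

A typical sample has at most $n$ probes. The vector $-\frac2R\mathbf 1\in\mathbb R^n$ has Euclidean norm $1/2$. By Lemma B.2, with probability at least $8/10$ the sample is typical and some $g\in[-1,1]^{n_0}$ satisfies $\langle z_i,g\rangle=-2n_0/R$ for every sampled probe. Assume this, and define
$$\bar w=\Big(-1,\ \tfrac1N\mathbf 1,\ \bar v\Big),\qquad\bar v=\tfrac RN(2\cdot\mathbf 1+\tilde g).$$
This point has $B=1$, $M=2R$ and $\langle\tilde z_i,\bar v\rangle=-2$. It therefore interpolates the sample.

Consider (1) with the probe terms deleted, and let $T\le\infty$ be the first time that $M=R/64$. By Lemma 3.3, up to time $T$ we have $\langle\tilde z_i,v\rangle=0$ and $M/R\le B/32$. The deleted terms vanish along this trajectory, so by uniqueness it is the true trajectory. In particular $A\le3\tau/16$ up to time $T$.

Suppose $T<\infty$. Then $B(T)\in[1/2,1]$, again by Lemma 3.3. We bound $d_\psi(\bar w\|w(T))$ block by block, using $d_\phi(r\|r')\le(r-r')(\phi'(r)-\phi'(r'))$.

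- The block $b$ contributes at most $\frac12P(1)\le\tau/2$.
- The coordinates of $\bar v$ lie in $[R/N,3R/N]$. So the block $v$ contributes at most $2R\big(P(4R)-P(R/64)\big)\le12Q(P)\le\tau/8$.
- For $a\ge0$, we have $\phi(1)+A\le d_\phi(-1\|a)\le\phi(1)+(1+a)A$.

Since $d_\psi(\bar w\|w(t))$ is nonincreasing, every $t\ge T$ satisfies
$$A(t)\le\tfrac54\cdot\tfrac3{16}\tau+\tfrac12\tau+\tfrac18\tau<\tau.$$

Thus $a\le1/4$ at all times, whether or not $T$ is finite. If (3) does not apply, then $B\le3/2$ and $M\ge R/8$. A fresh probe then has error at least $5/128$ with probability at least $1/2$. In either case $\varepsilon(w(t))\ge c\mu$. $\square$

The same example applies to ordinary gradient flow. A diagonal network of integer depth $D\ge2$ sets $w=w_+^D-w_-^D$ coordinatewise and starts from $w_\pm=\alpha\mathbf 1$. For linear regression, letting $\alpha\to0$ produces a minimum $\ell_1$ interpolator (Woodworth et al., 2020). With a ReLU output, small initialization can remove the benefit of sparsity altogether.

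**Corollary 4.1** (Diagonal networks with a ReLU output). *Let $p,m\ge C$. Train $w_\pm$ by gradient flow on the square loss of $x\mapsto\max\{\langle x,w\rangle,0\}$, with the derivative of the ReLU at $0$ set to $1$. For every $D\ge2$ and $\alpha>0$, the conclusion of Theorem 4.1 holds with $K=\log p$. It holds with the bound $c\min\{1,p/m\}$ if $D=2$ and $\alpha\le e^{-\sqrt p}$, or if $D\ge3$ and $\alpha\le p^{-2}$.*

The proof is given in Appendix A.3.

## 5 Broader impact

We determined the worst-case cost of a separable potential for the Reflectron with a clipped ReLU link, both at convergence on noiseless data and at high confidence on noisy data. With this link, a potential should be judged by its Bregman balls as well as by its minimizers. Coupling the coordinates, as the squared $q$-norm does, removes the loss.

The results have limits. They concern the unprojected continuous-time flow and links with a flat piece, so they do not cover the sigmoid or the entropy restricted to the simplex. The hard distributions depend on $\phi$ and on the parameters of each theorem. The constants are far too large to predict behavior at practical dimensions. With early stopping on noiseless data, the sample complexity of the best separable potential lies between $\log^2p$ and $\log^3p$ in order, and we have not closed that gap.

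## A Omitted proofs

### A.1 Proof of Lemma 2.1

Let $\psi^*$ be the convex conjugate of $\psi$. Then
$$d_\psi(\bar w\|w)=\psi(\bar w)+\psi^*(\nabla\psi(w))-\langle\bar w,\nabla\psi(w)\rangle.$$
Differentiating, and using convexity of $F$ and $F(\bar w)=0$,
$$\frac d{dt}d_\psi(\bar w\|w)=-\langle\nabla F(w),w-\bar w\rangle\le-F(w).$$
With $\bar w=\theta$, this keeps the flow in $\mathcal B$, so it exists for all time.

The path is locally Lipschitz. Almost everywhere, $\frac d{dt}F(w)=-\langle\frac d{dt}\nabla\psi(w),\dot w\rangle\le0$, by monotonicity of $\nabla\psi$. Integrating the previous display therefore gives $tF(w(t))\le\psi(\theta)$.

Any cluster point $w_\infty$ thus interpolates. The function $d_\psi(w_\infty\|w(t))$ is nonincreasing and tends to zero along a subsequence. Strong convexity on bounded sets gives $w(t)\to w_\infty$. $\square$

### A.2 Proof of Proposition 2.1

We follow the argument of Boffi and Slotine. Let $\eta'=C\sqrt{\log(2p/\delta)/m}$. By Hoeffding's inequality and Theorem B.2, with probability at least $1-\delta$,
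$$\Big\|\frac1m\sum_i\big(y_i-u(\langle x_i,\theta\rangle)\big)x_i\Big\|_\infty\le\eta',\qquad\sup_{\mathcal B}(\varepsilon-\hat\varepsilon)\le W\eta'.$$
The link is nondecreasing and 1-Lipschitz. So while $w\in\mathcal B$,
$$\frac d{dt}d_\psi(\theta\|w)\le-\hat\varepsilon(w)+2W\eta'.$$
As long as $\hat\varepsilon>3W\eta'$, the divergence decreases at rate at least $W\eta'$, and the flow stays in $\mathcal B$. This cannot continue forever, so some $w(t)$ has $\varepsilon\le4W\eta'$. In the realizable case, $w_\infty\in\mathcal B$ and $\hat\varepsilon(w_\infty)=0$.

It remains to bound the radii. Membership in $\mathcal B$ means $\langle\nabla\psi(w),w\rangle-\psi(w)\le\langle\nabla\psi(w),\theta\rangle$. For the three potentials, Hölder's inequality turns this into
$$\|w\|_q\le4,\qquad(1-1/q)\|w\|_q\le2,\qquad\|w\|_1-p\beta\le2\operatorname{arcsinh}(\|w\|_1/\beta),$$
respectively. The stated values follow from $\|w\|_1\le e\|w\|_q$ and $p\beta\le1$. $\square$

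### A.3 Proof of Corollary 4.1

First consider gradient flow of $F(w_+^D-w_-^D)$. As in Woodworth et al. (2020), integrate $\dot w_\pm=\mp Dw_\pm^{D-1}\nabla F(w)$ coordinatewise. Up to a constant rescaling of time, this gives (1) with
$$(\phi')^{-1}(r)=\begin{cases}2\alpha^2\sinh r,&D=2,\\[2pt] \alpha^D\big[(1-r)^{-\frac D{D-2}}-(1+r)^{-\frac D{D-2}}\big],\quad|r|<1,&D\ge3.\end{cases}$$

For $D=2$ this is the hyperbolic entropy with $\beta=2\alpha^2$. If $\alpha\le e^{-\sqrt p}$, then $K=\sqrt p$ is admissible.

For $D\ge3$, $\phi'$ is bounded and $s\phi'(s)-\phi(s)=\int_0^{\phi'(s)}(\phi')^{-1}(r)\,dr\to\infty$ as $s\to\infty$. So Assumption 2.1 holds. If $\alpha\le p^{-2}$ and $s\ge p^{-2}$, then
$$0\le1-\phi'(s)\le(\alpha s^{-1/D})^{D-2}\le p^{-4/3}.$$
Hence $\phi$ is $p$-flat.

It remains to compare $F$ with half the mean square loss on a typical sample from Theorem 4.1. Only the anchor has a nonzero label, so the two losses and their gradients agree wherever $B\ge0$. At time zero only the anchor has a residual. Thus $\dot B(0)>0$, and the loss immediately falls below its initial value. At $B=0$ the anchors alone contribute that initial value, so $B$ never returns to zero. The two flows therefore coincide, and Theorem 4.1 applies. $\square$

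## B Required results

The first lemma uses the blocking argument of Montgomery-Smith (1990). Its consequence in Step 1 of Theorem 3.2 is a form of the random polytope estimates of Litvak et al. (2005).

**Lemma B.1.** *Let $\zeta$ be uniform on $\{\pm1\}^n$, let $\lambda\in\mathbb R^n$, and let $1\le d\le n$ be an integer. Then*
$$\Pr\Big(\langle\zeta,\lambda\rangle\ge\sqrt{d/(8n)}\,\|\lambda\|_1\Big)\ge11^{-d}.$$

**Proof.** Split the indices into $d$ groups of size at most $2n/d$. For a group $S$, the sum $X=\sum_{i\in S}\zeta_i\lambda_i$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality and symmetry give $\Pr(X\ge\frac12\|\lambda_S\|_2)\ge3/32>1/11$. Now use $\|\lambda_S\|_2\ge\sqrt{d/(2n)}\|\lambda_S\|_1$ and independence of the groups. $\square$

The second lemma is an elementary estimate in the style of Kashin (1977).

**Lemma B.2.** *Let $Z$ be a uniform $n\times n_0$ sign matrix with $n_0=10^6n$. With probability at least $9/10$, the set $\{Zg/n_0:g\in[-1,1]^{n_0}\}$ contains the Euclidean ball of radius $1/2$ about the origin.*

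**Proof.** The support function of this set is $h(\lambda)=\|Z^{\mathsf T}\lambda\|_1/n_0$. For unit $\lambda$, the fourth moment bound above and Hölder's inequality give $\mathbb Eh(\lambda)\ge1/\sqrt3$. Symmetrization and contraction give
$$\mathbb E\sup_{\|\lambda\|_2=1}|h(\lambda)-\mathbb Eh(\lambda)|\le4\sqrt{n/n_0}=0.004.$$
By Markov's inequality, the supremum is at most $1/20$ with probability at least $9/10$. In that case $h\ge1/2$ on the unit sphere. $\square$

**Theorem B.1** (Haussler and Welzl, 1987). *Let $\mathcal H$ be a family of subsets of a finite probability space, with VC dimension at most $d_0$, and let $0<\gamma<1$. With probability at least $9/10$, an i.i.d. sample of size at least $C\frac{d_0}\gamma\log\frac{2d_0}\gamma$ meets every member of $\mathcal H$ that has probability at least $\gamma$.*

**Theorem B.2** (Bartlett and Mendelson, 2002; Kakade et al., 2009). *Let $\|x\|_\infty\le1$, let $u:\mathbb R\to[0,1]$ be 1-Lipschitz, and let $W\ge1$. With probability at least $1-\delta$,*
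$$\sup_{\|w\|_1\le W}\big(\varepsilon(w)-\hat\varepsilon(w)\big)\le CW\sqrt{\log(2p/\delta)/m}.$$
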